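# Sharp threshold in the number of channels for the Poisson kernel of a chaotic cavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scattering matrix $S$ of a chaotic cavity with $M$ levels, coupled to $N$ channels by a deterministic matrix of rank $N$. The Hamiltonian belongs to the Gaussian ensemble, or to any invariant ensemble with a regular one-cut analytic potential ($\beta=1,2,4$), and the Fermi energy is fixed in the bulk. We prove that, as $M\to\infty$, the distribution of $S$ approaches the Poisson kernel in total variation whenever $N=o(\sqrt M)$. For $N$ of order $\sqrt M$ the limiting distance is an explicit error function of $N^2/M$. For $N\gg\sqrt M$ the distribution is asymptotically singular with respect to every Poisson kernel, provided an explicit coefficient is non-zero, as it always is in the Gaussian case. Up to $N=M^{1-c}$, the distribution is still approximated by a mixture of Poisson kernels whose parameter fluctuates slightly.

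## I. Introduction

A chaotic cavity with $N$ open channels has two standard random-matrix descriptions. The first prescribes the distribution of the scattering matrix directly. Mello, Pereyra, and Seligman [1] obtained it from a maximum entropy principle. It is the Poisson kernel [2], whose density relative to Dyson's circular ensemble is

$$
P_\zeta(S)=\frac{\det(1-\zeta\zeta^\dagger)^{s}}{|\det(1-\zeta^\dagger S)|^{2s}},\qquad s=\tfrac12(\beta N+2-\beta). \tag{1.1}
$$

The parameter $\zeta$, with $\|\zeta\|<1$, is the mean of $S$. The second description [3] starts from a random $M\times M$ Hamiltonian $H$ and an $M\times N$ coupling matrix $W$:

$$
S=1-2\pi iW^\dagger(E_F-H+i\pi WW^\dagger)^{-1}W. \tag{1.2}
$$

The entries of $H$ and $W$ are real, complex, or quaternion for $\beta=1,2,4$.

Brouwer [4] proved that the two descriptions agree for all $M\ge N$ if $H$ has a Lorentzian distribution. From the equality of local level correlations he argued that other ensembles give the same result as $M\to\infty$ at fixed $N$. Fyodorov, Khoruzhenko, and Nock [5] established this, as convergence in distribution, for invariant ensembles with $\beta=2$. Fyodorov and Nock [6] treated an off-diagonal element of the reaction matrix for the Gaussian ensemble with $\beta=1$, and Aizenman and Warzel [7] explained the scalar Cauchy law in great generality. See Ref. [8] for a recent review. These results keep $N$ fixed. When $N$ is proportional to $M$, correlation functions and transmission densities are known to depend on $N/M$ [9,10].

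Here we determine how many channels can be opened before the two descriptions become distinguishable. We use the total variation distance $d$, the largest difference between the probabilities of an event. The Hamiltonian has density

$$
P(H)\propto\exp\left[-\tfrac12\beta M\operatorname{tr}V(H)\right]. \tag{1.3}
$$

We call $V$ *regular* if the following conditions hold:

- $V$ is real analytic, and $V(x)\ge(1+c)\log(1+x^2)$ for some $c>0$ and all large $|x|$.
- The equilibrium density $\rho$ is supported on one interval, normalized to $[-2,2]$, and $\rho(x)/\sqrt{4-x^2}$ is bounded away from zero there.
- The function $2\int\log|x-y|\rho(y)\,dy-V(x)$ is maximal only on that interval.

The Gaussian ensemble is the case $V(x)=x^2/2$. Fix $E_F\in(-2,2)$, put $m_V(z)=\int\rho(x)(x-z)^{-1}dx$, and define

$$
m_F=m_V(E_F+i0),\qquad \kappa=m_V'(E_F+i0)-m_F^2,\qquad w=-\frac{\kappa}{4(\operatorname{Im}m_F)^2}\,\frac{N^2}{M}. \tag{1.4}
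$$

The usual large-$M$ expression for the average scattering matrix is

$$
\bar S=(1+i\pi m_FW^\dagger W)(1-i\pi m_FW^\dagger W)^{-1}.
$$

To remove the direct reflection we pass from $S$ to

$$
S_0=\frac{K-m_F}{K-m_F^*},\qquad K=\tilde W^{-1}W^\dagger(H-E_F)^{-1}W\tilde W^{-1},\qquad \tilde W=(W^\dagger W)^{1/2}. \tag{1.5}
$$

In both theorems $\beta\in\{1,2,4\}$, $V$ is regular, and $M\to\infty$. The number $N$ may depend on $M$, and $W$ is any deterministic matrix of rank $N$. The errors do not depend on $W$.

**Theorem 1.** *Suppose that $N=O(\sqrt M)$, or that $\kappa\ne0$ and $1\le N\le M$. Then*

$$
d(S,P_{\bar S})=\operatorname{erf}\left(\tfrac14\sqrt{3\beta}\,|w|\right)+o(1), \tag{1.6}
$$

$$
\inf_\zeta d(S,P_\zeta)=\operatorname{erf}\left(\tfrac14\sqrt{\beta}\,|w|\right)+o(1). \tag{1.7}
$$

*If $N=O(\sqrt M)$, the distribution of $S_0$ is within $o(1)$ in total variation of the one whose density relative to the circular ensemble is proportional to*

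$$
\exp\left\{\beta\operatorname{Re}\left[w^*\left(\tfrac12\operatorname{tr}S_0^2-\operatorname{tr}S_0\right)\right]\right\}. \tag{1.8}
$$

For the Gaussian ensemble $\kappa=m_F^4/(1-m_F^2)$, so that $|w|=(4-E_F^2)^{-3/2}N^2/M$. Gaussian Hamiltonians therefore give a Poisson kernel, asymptotically in total variation, **if and only if $N^2/M\to0$**. For a Lorentzian level density one finds $\kappa=0$, in accord with the exact result of Ref. [4].

**Theorem 2.** *Suppose that $N\le M^{1-c}$ for a fixed $c>0$. There is a random matrix $\zeta$, with $\|\zeta\|\le(\log M)^C\sqrt{N/M}$ for a constant $C$, such that $d(S_0,\mathbb E P_\zeta)\to0$.*

The proof removes layers of states from the cavity by a variant of Householder reduction [11,12]. Each layer acts on the scattering matrix by a Möbius map, as in the scalar recursion of Valkó and Virág [13]. We arrange that a layer rotates a random *half* of the channels. This contracts differences between eigenphases, in the spirit of Oliveira's coupling for Kac's walk [14], until only the total phase remembers the interior of the cavity. That memory is removed by a factorization of determinants of the kind found in Refs. [15,16]. General potentials are reached through Shcherbina's change of variables [17]. A similar error-function transition is known between the Wishart and Gaussian ensembles [18].

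Sections II and III collect what is needed about the Hamiltonian approach and the Lorentzian ensemble. Section IV constructs the layers. Theorem 2 is proved in Sec. V and Theorem 1 in Sec. VI, and Sec. VII concludes. Four auxiliary properties are proved in the Appendix.

## II. Hamiltonian approach

Write $[X]_k$ for the upper left $k\times k$ block of $X$. Equation (1.2) is equivalent to

$$
S=(1+i\pi\tilde WK\tilde W)(1-i\pi\tilde WK\tilde W)^{-1}. \tag{2.1}
$$

Thus $S$, $S_0$, and $K$ determine one another, and distances can be computed with any of them. By invariance of (1.3), $K$ is distributed as $[(H-E_F)^{-1}]_N$.

Let $\mathcal H_n$ denote the hermitian $n\times n$ matrices of the symmetry class, and let $\mathcal H_n^c=\mathcal H_n+i\mathcal H_n$. Let $\mathcal U_n$ be $SO(n)$, $U(n)$, or $Sp(n)$. For $\beta=4$ we use the complex representation and count Kramers pairs once in spectra, traces, and determinants. We write $X_{jj}=\operatorname{tr}(e_jX)$, where $e_j$ projects on coordinate $j$. The projector on the first $k$ coordinates is $\Pi_k$.

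The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. Positive constants $c,C$ may change from line to line. The notation $X\prec Y$, or $X=O_\prec(Y)$, means that $|X|\le(\log M)^CY$ outside an event whose probability is smaller than any power of $1/M$.

We use two standard concentration inequalities. First, let $F$ be a real function on a product of copies of $\mathcal U_n$, or on the $n\times n$ circular ensemble, with Lipschitz constant $\lambda$ for $\|\cdot\|_2$. Then [19]

$$
\mathbb E\,e^{F-\mathbb EF}\le e^{C\lambda^2/n},\qquad \operatorname{Var}F\le C\lambda^2/n. \tag{2.2}
$$

(The circular ensembles are Lipschitz images of Haar measure on unitary groups.) Second, let $B\in\mathcal H_n^c$, let $u$ be Haar distributed in $\mathcal U_n$, and let $t\ge k$. With probability at least $1-2e^{-t}$,

$$
\left\|[u^\dagger Bu]_k-n^{-1}\operatorname{tr}B\right\|\le \frac Cn\left(\sqrt t\,\|B\|_2+t\|B\|\right). \tag{2.3}
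$$

This is the Hanson–Wright inequality [20], applied to a net of $C^k$ unit vectors.

Next we reduce (1.3) to the Gaussian ensemble. The following facts are in Theorem 1, Lemma 1, and Sec. 2.1 of Ref. [17].

1. With probability tending to one, the spectrum lies in any fixed neighborhood $I$ of $[-2,2]$.
2. On that event, linear statistics centered by $M\rho$ have bounded second moments, uniformly over test functions bounded in $C^6(I)$.
3. The increasing map $\tau$ carrying the semicircle density $\rho_{\rm sc}$ to $\rho$ is analytic near $[-2,2]$, with $\tau'>0$.
4. Up to $o(1)$ in total variation, (1.3) is the distribution of $\tau(H)$, where $H$ has the Gaussian distribution reweighted by a density $\varpi\propto e^{\mathcal Q}\mathbf 1\{\operatorname{spec}H\subset I\}$. Here $I$ is a sufficiently small interval around $[-2,2]$, and

$$
\mathcal Q=\frac\beta2\iint\log\frac{\tau(x)-\tau(y)}{x-y}\,d\nu(x)d\nu(y)+\Big(1-\frac\beta2\Big)\int\log\tau'\,d\nu, \tag{2.4}
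$$

where $\nu$ is the eigenvalue counting measure of $H$ minus $M\rho_{\rm sc}$.

From now on $H$ is Gaussian unless stated otherwise. Put $E=\tau^{-1}(E_F)$ and $\gamma=1/\tau'(E)$. Then

$$
\frac1{\tau(x)-E_F}=\frac{\gamma}{x-E}+f(x), \tag{2.5}
$$

with $f$ analytic near $[-2,2]$. Choose a contour $\Gamma$ around $I$, symmetric under conjugation, on and inside which $f$ and the kernels in (2.4) are analytic.

Let $m(z)$ be the Stieltjes transform of $\rho_{\rm sc}$, so that $m+z=-1/m$. We have $|m|<1$ on $\Gamma$. At $z=E$ we take the limit from above, for which $|m|=1$ and $\operatorname{Re}m=-E/2$.

## III. Lorentzian ensemble

For $Z\in\mathcal H_n^c$ with $\operatorname{Im}Z>0$, the Lorentzian ensemble $\Lambda_Z$ is the distribution on $\mathcal H_n$ with density proportional to

$$
|\det(K-Z)|^{-(\beta n+2-\beta)}.
$$

A *Möbius map* is a map $g(K)=(g_{11}K+g_{12})(g_{21}K+g_{22})^{-1}$ whose real, complex, or quaternion coefficient matrix preserves the form $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Examples are the affine maps $K\mapsto T^\dagger KT+B$. The first two properties are classical [2,4].

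**Property 1:** A Möbius map $g$ carries $\Lambda_Z$ to $\Lambda_{g(Z)}$. For a scalar $m$ with $\operatorname{Im}m>0$, the Cayley transform $S=(K-m)(K-m^*)^{-1}$ carries $\Lambda_Z$ to $P_\zeta$, where $\zeta=(Z-m)(Z-m^*)^{-1}$. Every Poisson kernel arises in this way, and $\Lambda_m$ gives the circular ensemble.

**Property 2:** If $K$ has distribution $\Lambda_Z$, then $[K]_N$ has distribution $\Lambda_{[Z]_N}$.

For scalar $Z$ this is Property 2 of Ref. [4]. The general case follows by an affine map with $T$ upper triangular, since the block of the image is then a function of the block of $K$.

By (2.1), the two distances in Theorem 1 equal $d(K,\Lambda_{m_F})$ and $\inf_Zd(K,\Lambda_Z)$. By Property 2, *both are non-decreasing in $N$ at fixed $M$*.

In the Cayley coordinate a Möbius map is again fractional linear, with a coefficient matrix that preserves $\operatorname{diag}(1,-1)$. Differentiation shows that the hermitian velocity $X=-iS^\dagger\dot S$ transforms as

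$$
X\mapsto (Q^{-1})^\dagger XQ^{-1},\qquad Q=g_{21}S+g_{22}. \tag{3.1}
$$

If the map fixes $S=0$, it multiplies $S$ on the two sides by unitary matrices.

**Property 3:** Let $K$ have distribution $\Lambda_m$ on $\mathcal H_n$, with Cayley transform $S$. Fix $\ell>0$ and let $n/N\to\infty$. Conditioning $\det S$ to lie in an arc of length at least $\ell$ changes the distribution of $[g(K)]_N$ by $o(1)$ in total variation. This holds uniformly in the arc and the Möbius map $g$.

The proof is in the Appendix.

## IV. Decomposition of the cavity into layers

We use an auxiliary channel number $n=2p$, and parameters $\epsilon$ and $L$, such that

$$
M^{3/5}\le n\le M^{1-c},\qquad n/N\to\infty,\qquad \epsilon=\sqrt{n/M},\qquad L=\lceil\log^2M\rceil. \tag{4.1}
$$

Start with $H^{(0)}=H$. Suppose that $H^{(j)}$ has size $M-jp$ and density proportional to $\exp[-\frac14\beta M\operatorname{tr}(H^{(j)})^2]$. Write

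$$
H^{(j)}=\begin{pmatrix}A_j&b^\dagger\\ b&H'\end{pmatrix},\qquad b=\begin{pmatrix}B_j\\ C_j\end{pmatrix},
$$

where $A_j$ and $B_j$ are $p\times p$. Define

$$
R_j=(C_j^\dagger C_j)^{1/2},\qquad T_j=\begin{pmatrix}R_j&0\\B_j&1\end{pmatrix},\qquad \iota=\begin{pmatrix}0&1\\C_jR_j^{-1}&0\end{pmatrix}.
$$

The $n$ columns of $\iota$ are orthonormal. Take an independent Haar matrix $u_j\in\mathcal U_n$. Complete $\iota u_j^\dagger$ to a unitary matrix $O$ of the symmetry class, using only $C_j$ and $u_j$, and put $H^{(j+1)}=O^\dagger H'O$. By invariance, $H^{(j+1)}$ is Gaussian and independent of the data removed so far.

We stop at the *core* $H_c=H^{(2L)}$. The core, the pairs $(A_j,T_j)$, and the matrices $u_j$ are all independent. The usual norm bounds for Gaussian and Wishart matrices give

$$
\|A_j\|+\|T_j-1\|\le C\epsilon, \tag{4.2}
$$

except with probability $Ce^{-cn}$. We assume (4.2) for every layer.

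The Schur complement formula shows that $K_j(z)=[(H^{(j)}-z)^{-1}]_n$ satisfies $K_j=g_{j,z}(K_{j+1})$, where

$$
g_{j,z}(K)=J\left(T_j^\dagger u_j^\dagger Ku_jT_j+(z-A_j)\oplus0\right), \tag{4.3}
$$

$$
J(Y)=\begin{pmatrix}-Y_{11}^{-1}&Y_{11}^{-1}Y_{12}\\ Y_{21}Y_{11}^{-1}&Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}\end{pmatrix}.
$$

The map $J$ is Möbius, with $g_{11}=g_{22}=1-\Pi_p$ and $g_{21}=-g_{12}=\Pi_p$. Hence $g_{j,E}$ is Möbius. The map $K\mapsto J(K+z\oplus0)$ fixes the scalar matrix $m(z)$. Its derivative there is

$$
Y\mapsto hYh,\qquad h=(-m(z))\oplus1. \tag{4.4}
$$

Let $Z_j(z)$ solve the same recursion as $K_j(z)$, with the initial conditions

$$
Z_{2L}(E)=m(E),\qquad Z_L(z)=m(z)\quad\text{for }z\in\Gamma .
$$

Define

$$
F=-\frac1{2\pi i}\oint_\Gamma f(z)Z_0(z)\,dz,\qquad Z=\gamma Z_0(E)+F,\qquad D=Z-m_F. \tag{4.5}
$$

The matrix $F$ belongs to $\mathcal H_n$. It depends neither on the core nor on any $u_j$ with $j\ge L-1$. The following three properties are proved in the Appendix.

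**Property 4:** With probability tending to one, $\|[f(H)]_n-F\|\le M^{-10}$. Moreover,

$$
\|D\|\prec\epsilon,\qquad n^{-1}\operatorname{tr}D\prec\epsilon^3,\qquad n^{-1}\operatorname{tr}D^2-\kappa\epsilon^2\prec\epsilon^3. \tag{4.6}
$$

**Property 5:** The eigenphases of the Cayley transform of $[(H_c-t/M-E)^{-1}]_n$, taken with $m=m(E)$, are non-decreasing in $t$. With probability tending to one, their sum $\Theta(t)$ satisfies $\Theta'(0)\ge c$ and $\Theta'(t)=(1+o(1))\Theta'(0)$, uniformly for $0\le t\le1$.

**Property 6:** For each $\delta>0$ there is a function $\omega$ of the core, bounded uniformly in $M$, such that $\limsup_M\mathbb E|\varpi(H)-\omega(H_c)|\le\delta$ and

$$
\lim_{t_0\to0}\limsup_{M\to\infty}\sup_{0\le t\le t_0}\mathbb E|\omega(H_c-t/M)-\omega(H_c)|=0. \tag{4.7}
$$

## V. Scattering matrix distribution as a mixture

We first show that the layers forget the core. We then replace the core by a Lorentzian one.

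### A. Loss of memory

Take $z=E$ and use the Cayley coordinate with $m=m(E)$. By (4.2) and (4.4), layer $j$ acts as

$$
S\mapsto h\,\tilde g_j(u_j^\dagger Su_j)\,h. \tag{5.1}
$$

Here $h$ is unitary, and the Möbius map $\tilde g_j$ has coefficient matrix $1+O(\epsilon)$.

We describe eigenphases by points of the convex set

$$
\mathcal A=\{\theta\in\mathbb R^n:\theta_1\le\dots\le\theta_n\le\theta_1+2\pi\}.
$$

Such a point is the same thing as a spectrum together with a real determination $\Theta=\sum_k\theta_k$ of its total phase. Define $\Phi_j:\mathcal A\to\mathcal A$ by applying (5.1) to $\operatorname{diag}(e^{i\theta_k})$ and taking the spectrum. For $(A_j,T_j)=(0,1)$ the new total phase is $\Theta+2p\arg(-m)$. In general it is fixed by continuity in $(A_j,T_j)$.

Fix all the pairs $(A_j,T_j)$. Put $\mathbf u=(u_L,\dots,u_{2L-1})$ and $\Phi=\Phi_L\circ\dots\circ\Phi_{2L-1}$. Since the $u_j$ are Haar distributed, $\Phi(\theta)$ has the distribution of the spectrum at depth $L$, given the spectrum $\theta$ at depth $2L$.

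**Lemma.** *Let $\psi$ be a function of the spectrum, with $|\psi|\le1$ and Lipschitz constant at most $M^C$. Let $\Psi(\theta)=\mathbb E_{\mathbf u}\psi(\Phi(\theta))$, and let $\bar\Psi$ be its average over the circular ensemble. Suppose that, for each fixed $\ell>0$, conditioning $e^{i\Theta}$ on an arc of length at least $\ell$ changes this average by $o(1)$, uniformly in the arc.*

*Then, for each fixed $\ell>0$, the average of $\Psi$ with respect to $d\Theta$ along a curve in $\mathcal A$ is $\bar\Psi+o(1)$. This holds uniformly over continuous, coordinatewise non-decreasing curves on which $\Theta$ increases by at least $\ell$.*

*Proof. Step 1: one layer.* Let $\xi=\theta-\theta'$ and $\hat\xi=\Phi_j(\theta)-\Phi_j(\theta')$. Write $\xi^\perp$ for the part of $\xi$ orthogonal to $\mathbf 1=(1,\dots,1)$.

Move at constant speed along the segment from $\theta'$ to $\theta$. The matrix $S=u_j^\dagger e^{i\theta}u_j$ has velocity $X=u_j^\dagger\operatorname{diag}(\xi)u_j$, which commutes with $S$. The velocity $X'$ of $S'=\tilde g_j(S)$ is given by (3.1), with $Q=1+O(\epsilon)$. The output $S''=hS'h$ has velocity $X''=h^\dagger X'h$.

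The output eigenphases are piecewise analytic along the segment. Their derivatives are the diagonal elements of $X''$ in an eigenbasis of $S''$. Integration gives

$$
|\hat\xi|\le(1+C\epsilon)|\xi|,\qquad \Big|\sum_k(\hat\xi_k-\xi_k)\Big|\le C\epsilon\sum_k|\xi_k|,\qquad \xi\ge0\ \Rightarrow\ \hat\xi\ge0. \tag{5.2}
$$

These diagonal elements do not change if $X''$ is replaced by

$$
\tfrac12(X''+S''X''S''^\dagger)=\tfrac12(h^\dagger Xh+hXh^\dagger)+O(\epsilon|\xi|),
$$

where the error is in $\|\cdot\|_2$. The main term is $X$ with its off-diagonal blocks multiplied by $E/2$. Its traceless part therefore has squared norm

$$
|\xi^\perp|^2-(1-E^2/4)\sum_{k,l}(\xi_k-\xi_l)^2\,|(u_j\Pi_pu_j^\dagger)_{kl}|^2. \tag{5.3}
$$

Call $k\ne l$ neighbors if $|(u_j\Pi_pu_j^\dagger)_{kl}|^2\ge c/n$. Call $u_j$ *good* if every index has at least $3n/4$ neighbors. The off-diagonal part of a row of this projector is isotropic, and its squared length is concentrated at $1/4$. Representing it as a normalized Gaussian vector shows that, for small $c$, the matrix $u_j$ is good except with exponentially small probability.

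For good $u_j$, any two indices $k,l$ have at least $n/2$ common neighbors $i$. Sum the inequality $(\xi_k-\xi_l)^2\le2(\xi_k-\xi_i)^2+2(\xi_i-\xi_l)^2$ over all such triples. It follows that the sum in (5.3) is at least $c|\xi^\perp|^2/4$. Hence

$$
|\hat\xi^\perp|\le(1-c)|\xi^\perp|+C\epsilon|\xi|. \tag{5.4}
$$

*Step 2: only the total phase survives.* Suppose that all the $u_j$ are good. By (5.2) and (5.4), each layer preserves the inequality $|\xi^\perp|<n^{-1/2}|\sum_k\xi_k|$.

If $\Phi(\theta)$ and $\Phi(\theta')$ have equal total phase, this inequality fails at the end, and so it fails at every step. Then (5.4) contracts $|\xi^\perp|$ by a fixed factor at each step. Initially $|\xi^\perp|\le C\sqrt n$, so

$$
|\Phi(\theta)-\Phi(\theta')|\le C\sqrt n\,e^{-cL}.
$$

By (5.2), $t\mapsto\Theta(\Phi(t\mathbf 1))$ is a homeomorphism of $\mathbb R$. Define $\psi_{\mathbf u}$ on $\mathbb R$ by $\psi_{\mathbf u}(\Theta(\Phi(t\mathbf 1)))=\psi(\Phi(t\mathbf 1))$. Since $e^{-cL}$ is smaller than any power of $1/M$, we obtain, uniformly in $\theta$,

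$$
\psi(\Phi(\theta))=\psi_{\mathbf u}\big(\Theta(\Phi(\theta))\big)+o(1). \tag{5.5}
$$

*Step 3: the phase increment is concentrated.* Let $r(\theta,\mathbf u)=\Theta(\Phi(\theta))-\Theta(\theta)$. By (5.2), which holds for all $\mathbf u$, its Lipschitz constant in $\theta$ is at most $CL\epsilon\sqrt n$.

The same bound holds in each $u_j$. Indeed, varying $u_j$ produces a *traceless* velocity $X$ with $\|X\|_2\le2\|\dot u_j\|_2$. The output of that layer moves at speed at most $C\|X\|_2$, and its total phase moves at speed at most $C\epsilon\sqrt n\|X\|_2$. Equation (5.2) controls the remaining layers.

By (2.2), $r$ differs from $\bar r(\theta)=\mathbb E_{\mathbf u}r$ by $O(L^{3/2}\epsilon)$ in root mean square, uniformly in $\theta$. The function $\bar r$ depends only on the spectrum, because the spectrum determines the joint distribution of the matrices $S$ that enter the layers. By (2.2) again, $\bar r=r_0+o(1)$ in probability under the circular ensemble, where $r_0$ is its mean.

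*Step 4: comparison of curves.* After cutting a curve into pieces, we may assume that its increment of $\Theta$ is a number $\ell\le1$ bounded away from zero. Put

$$
\bar\psi(a)=\mathbb E_{\mathbf u}\,\ell^{-1}\int_a^{a+\ell}\psi_{\mathbf u}(t)\,dt.
$$

Along a non-decreasing curve, (5.2) shows that the output phase is a function of the input phase with slope $1+O(L\epsilon)$. By (5.5) and Step 3, the average of $\Psi$ along a curve starting at $\theta$ is therefore

$$
\bar\psi\big(\Theta(\theta)+\bar r(\theta)\big)+o(1). \tag{5.6}
$$

Now condition the circular ensemble on $\Theta\in[a,a+\ell]$ modulo $2\pi$. By rotation invariance, the result is a mixture of uniform distributions on segments parallel to $\mathbf 1$, each covering that phase interval. On each segment $\bar r$ varies by $O(L\epsilon)$. Also $\bar\psi$ is $2/\ell$-Lipschitz. Thus (5.6) and Step 3 show that the conditional average of $\Psi$ is $\bar\psi(a+r_0)+o(1)$.

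The hypothesis now gives $\bar\psi=\bar\Psi+o(1)$ uniformly on $\mathbb R$. Substitution in (5.6) proves the lemma. ∎

### B. Replacement of the core

Let $K$ be the matrix (1.5) for the ensemble (1.3), and let $u\in\mathcal U_n$ be one more independent Haar matrix. We prove that

$$
d\left(K,\ \mathbb E\,\Lambda_{[u^\dagger Zu]_N}\right)\to0. \tag{5.7}
$$

Both distributions change by $o(1)$ under a translation by $B\in\mathcal H_N$ with $\|B\|\le M^{-4}$. For the mixture, this is because the logarithm of the Lorentzian density changes by $O(N^2\|B\|)$ when $\operatorname{Im}Z\ge c$. For $K$, note that in the ensemble (1.3) the resolvent $G=(H-E_F)^{-1}$ has density proportional to

$$
|\det G|^{-(\beta M+2-\beta)}\exp[-\tfrac12\beta M\operatorname{tr}V(E_F+G^{-1})].
$$

On the event $\|H\|\le3$, its logarithm changes by $O(M^2\|B\|)$ under $G\mapsto G+B\oplus0$.

We may therefore convolve with a Gaussian matrix whose entries have size $M^{-5}$. It then suffices to compare expectations uniformly over functions $\varphi$ with $|\varphi|\le1$ and Lipschitz constant $CM^5$.

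By (2.5), invariance, and Properties 4 and 6,

$$
\mathbb E\varphi(K)=\mathbb E\left[\omega(H_c)\,\chi\,\varphi\big([u^\dagger(\gamma K_0(E)+F)u]_N\big)\right]+O(\delta)+o(1). \tag{5.8}
$$

Here $\chi$ is a Lipschitz cutoff, equal to one for $\|K_0(E)\|\le M^3$ and to zero for $\|K_0(E)\|\ge2M^3$. To see that it costs only $o(1)$, note that the scalar part of $H$ is an independent Gaussian of size $1/M$. A union bound over the eigenvalues gives $\mathbb P(\|(H-E)^{-1}\|>M^3)\le C/M$. The cutoff is also negligible if $K_0(E)$ has distribution $\Lambda_{Z_0(E)}$, since $Z_0(E)$ is bounded and the level density of $\Lambda_i$ is $n/[\pi(1+x^2)]$.

Condition on $u$, on all $(A_j,T_j)$, and on $u_0,\dots,u_{L-2}$. This fixes $F$. The product $\chi\varphi$ is $M^C$-Lipschitz in the Cayley transform of $K_0(E)$, and the outer $L$ layers have a bounded combined Lipschitz constant. Averaging over $u_{L-1}$ thus gives a function $\psi$ of the spectrum at depth $L$, as in the Lemma. The hypothesis of the Lemma is Property 3, applied to the Möbius map composed of all the layers and $K_0\mapsto u^\dagger(\gamma K_0+F)u$.

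Let $\Upsilon(H_c)$ be the value of $\Psi-\bar\Psi$ at the eigenphases produced by the core. Property 5 and the Lemma show that, for fixed $t_0\in(0,1]$,

$$
t_0^{-1}\int_0^{t_0}\Upsilon(H_c-t/M)\,dt\to0\quad\text{in probability}.
$$

The distributions of $H_c$ and $H_c-t/M$ are at distance $O(t)$. Using (4.7), and letting $M\to\infty$ and then $t_0\to0$, we obtain $\mathbb E[\omega\Upsilon]\to0$. This is uniform in $\varphi$ and in the conditioning.

Since $\mathbb E\omega=1+O(\delta)+o(1)$, we may drop $\omega$ from (5.8) and give $K_{2L}(E)$ the distribution $\Lambda_m$. By Properties 1 and 2, the argument of $\varphi$ then has conditional distribution $\Lambda_{[u^\dagger Zu]_N}$. Letting $\delta\to0$ proves (5.7).

To obtain Theorem 2, let $n$ be the smallest even integer above $M(N/M)^{2/5}$. Then (4.1) holds, and $\epsilon^3\le C\sqrt{N/M}$. Equations (2.3) and (4.6), with $t=N+L$, give

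$$
\|[u^\dagger Zu]_N-m_F\|\prec\sqrt{N/M}.
$$

Take for $\zeta$ the Cayley transform of $[u^\dagger Zu]_N$ at $m_F$, replaced by zero on the exceptional event. This proves Theorem 2. ∎

## VI. The threshold

It suffices to prove Theorem 1 when $N^2/M$ tends to a finite positive limit. The cases of (1.6) and (1.7) with $N^2/M\to0$, or with $N^2/M\to\infty$ and $\kappa\ne0$, follow from the monotonicity in $N$ noted in Sec. III. When $w\to0$, the normalized density (1.8) tends to one in $L^1$ by (2.2). General sequences are handled by passing to subsequences.

Accordingly, let $N\asymp M^{1/2}$ and choose $n\asymp M^{3/5}$.

### A. Density of the mixture

Fix a matrix $D$ satisfying (4.6), and put

$$
\Delta=\frac{u^\dagger Du}{2i\operatorname{Im}m_F},\qquad \Delta_N=[\Delta]_N,\qquad x=\frac{\operatorname{tr}\Delta}n,\qquad a=\frac{\operatorname{tr}\Delta^2}{n^2},\qquad b=\frac{\operatorname{tr}\Delta\Delta^\dagger}{n^2}.
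$$

Then

$$
\|\Delta\|\prec M^{-1/5},\qquad x\prec M^{-3/5},\qquad |a|\le b\prec M^{-1},\qquad N^2a=w+o(1). \tag{6.1}
$$

By (5.7), we need to study $\mathcal R(S)=\mathbb E_uP_\zeta(S)$, where $\zeta=\Delta_N(1+\Delta_N)^{-1}$. All estimates will be uniform in $D$. The function $\mathcal R$ is invariant under conjugation, so we take $S=\operatorname{diag}(e^{i\theta_j})$.

Write $\langle\cdot\rangle$ for the average over $u$ with weight $P_\zeta(S)/\mathcal R(S)$. Differentiation of (1.1) gives

$$
\partial_{\theta_j}\log\mathcal R=2s\operatorname{Im}\left\langle\big((1-\zeta S^\dagger)^{-1}\zeta S^\dagger\big)_{jj}\right\rangle. \tag{6.2}
$$

At fixed $S$, it also gives

$$
d\log P_\zeta=\operatorname{tr}(G\,d\Delta)+\operatorname{tr}(G^\dagger d\Delta^\dagger),\qquad G=s\big(S^\dagger+O(\|\Delta_N\|)\big)\oplus0\in\mathcal H_n^c. \tag{6.3}
$$

By (6.3), $\log P_\zeta$ has Lipschitz constant at most $CN^{3/2}\|\Delta\|$ in $u$. By (2.2), the weight has second moment at most $\exp(N\log^CM)$. Apply (2.3) with $t=N\log^{C+1}M$. The Cauchy–Schwarz inequality shows that the exceptional event remains negligible under the weighted measure. Under that measure, uniformly in $S$,

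$$
\|\Delta_N\|\prec M^{-1/4},\qquad \|[\Delta^2]_N-na\|+\|[\Delta\Delta^\dagger+\Delta^\dagger\Delta]_N-2nb\|\prec M^{-9/20}. \tag{6.4}
$$

Expansion of (6.2) now gives

$$
\partial_{\theta_j}\log\mathcal R=2s\operatorname{Im}\left[e^{-i\theta_j}\left\langle(\Delta_N-\Delta_N^2+\Delta_NS^\dagger\Delta_N)_{jj}\right\rangle\right]+O_\prec(M^{-1/4}). \tag{6.5}
$$

We compute the averages by integration by parts. Let $B$ run over an orthonormal basis of the Lie algebra of $\mathcal U_n$. The derivative along $ue^{tB}$ acts as $\partial_B\Delta=[\Delta,B]$. With $\mathcal L=\sum_B\partial_B^2$,

$$
-\langle\mathcal L\varphi\rangle=\Big\langle\sum_B\partial_B\varphi\,\partial_B\log P_\zeta\Big\rangle. \tag{6.6}
$$

For $Y,Y'$ in the complexified Lie algebra, $\sum_B\operatorname{tr}(YB)\operatorname{tr}(Y'B)=-\operatorname{tr}YY'$. For arbitrary $Y$,

$$
\sum_BBYB=-\tfrac\beta2\operatorname{tr}Y+(1-\tfrac\beta2)Y^\flat, \tag{6.7}
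$$

where $Y^\flat$ is the transpose for $\beta=1$ and the dual for $\beta=4$. In particular, $\mathcal L\Delta=-\beta n(\Delta-x)$.

First take $\varphi=\Delta_{jj}$. The first term of (6.3) contributes to the right side of (6.6) the average of

$$
-\operatorname{tr}\big([e_j,\Delta][G,\Delta']\big)=(\Delta\Delta'G+G\Delta'\Delta-\Delta G\Delta'-\Delta'G\Delta)_{jj},
$$

with $\Delta'=\Delta$. The second term of (6.3) gives the same expression with $G^\dagger$ in place of $G$ and with $\Delta'=\Delta^\dagger$. The last two products are $O(s\|\Delta_N\|^2)$. The first two are evaluated by (6.3) and (6.4). Since $2s=\beta N+O(1)$, division by $\beta n$ yields

$$
\langle\Delta_{jj}\rangle=N(ae^{-i\theta_j}+be^{i\theta_j})+O_\prec(M^{-11/20}). \tag{6.8}
$$

Next take $\varphi=(\Delta Y\Delta)_{jj}$, where $Y=\Pi_N$ or $Y=S^\dagger\oplus0$. By (6.7),

$$
\begin{aligned}
\mathcal L\varphi={}&-2\beta n\varphi+\beta nx(Y\Delta+\Delta Y)_{jj}\\
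&+\beta\left[(\Delta^2)_{jj}\operatorname{tr}Y+\operatorname{tr}Y\Delta^2-2\Delta_{jj}\operatorname{tr}Y\Delta\right]+O(\|\Delta\|^2).
\end{aligned}
$$

By (6.1) and (6.4), this equals $-2\beta n(\varphi-a\operatorname{tr}Y)+O_\prec(NM^{-9/20})$. The derivative of $\varphi$ with respect to $\Delta$ is a matrix of bounded rank and norm $O(\|\Delta\|)$. The right side of (6.6) is therefore $O(s\|\Delta\|^3)$. Hence

$$
\langle(\Delta Y\Delta)_{jj}\rangle=a\operatorname{tr}Y+O_\prec(M^{-11/20}). \tag{6.9}
$$

Insert (6.8) and (6.9) into (6.5). The term containing $b$ is real and drops out. We find $\partial_{\theta_j}(\log\mathcal R-\mathcal F)\prec M^{-1/20}$ for every $S$, where

$$
\mathcal F(S)=\beta\operatorname{Re}\left[N^2a\left(\tfrac12\operatorname{tr}(S^\dagger)^2-\operatorname{tr}S^\dagger+\frac{(\operatorname{tr}S^\dagger)^2}{2N}\right)\right].
$$

Thus $\log\mathcal R-\mathcal F$ has Lipschitz constant $o(\sqrt N)$. By (2.2), it is a constant plus a term that tends to zero in probability under the circular ensemble. The term $(\operatorname{tr}S^\dagger)^2/N$ also tends to zero in probability.

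All these functions have Lipschitz constant $O(\sqrt N)$, and the terms of $\mathcal F$ have mean zero. By (2.2), the exponentials of the centered functions are uniformly integrable. It follows that $\mathcal R$ differs from the normalized density (1.8) by $o(1)$ in $L^1$. Averaging over $D$ and using (5.7) proves the last assertion of Theorem 1.

### B. Distance to the Poisson kernels

In the circular ensemble, $\operatorname{tr}S$ and $\operatorname{tr}S^2$ converge to independent, centered, isotropic complex Gaussians, with mean square moduli $2/\beta$ and $4/\beta$ [21]. The two terms of the exponent in (1.8) are therefore asymptotically independent Gaussians. Their variances are $\beta|w|^2/2$ for the term in $\operatorname{tr}S^2$, and $\beta|w|^2$ for the term in $\operatorname{tr}S$.

Reweighting by the exponential of a Gaussian of variance $\sigma^2$ moves a distribution by $\operatorname{erf}(\sigma/\sqrt8)$ in total variation. Taking $\sigma^2=3\beta|w|^2/2$ gives (1.6).

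For the scalar parameter $\zeta=-w/N$, expansion of (1.1) gives

$$
\log P_\zeta=\text{const}-\beta\operatorname{Re}(w^*\operatorname{tr}S)+o(1)
$$

in probability, again with Lipschitz constant $O(\sqrt N)$. This kernel reproduces the term in $\operatorname{tr}S$. The other term has $\sigma^2=\beta|w|^2/2$, which gives the upper bound in (1.7).

For the lower bound, take any sequence of parameters $\zeta$. A matrix with distribution $P_\zeta$ can be written as $g(S')$, where $S'$ is circular and

$$
g(S')=(1-\zeta\zeta^\dagger)^{-1/2}(S'+\zeta)(1+\zeta^\dagger S')^{-1}(1-\zeta^\dagger\zeta)^{1/2}.
$$

The function $z\mapsto g(zS')$ is holomorphic in the unit disc and equals $\zeta$ at zero. Also, by Sec. VI A, events of vanishing circular probability have vanishing probability for $S_0$. After passing to a subsequence, one of three cases occurs.

1. *$\|\zeta\|>1/2$.* Choose unit vectors with $|v^\dagger\zeta v'|>1/2$. Subharmonicity gives $\mathbb E\log|v^\dagger Sv'|\ge-\log2$ under $P_\zeta$. Hence the event $|v^\dagger Sv'|\le N^{-1/4}$ has $P_\zeta$-probability $O(1/\log N)$. Its circular probability tends to one by (2.2). So the distance tends to one.

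2. *$\|\zeta\|\le1/2$ and $\|\zeta\|_2\ge c$.* Now $g$ has bounded Lipschitz constant. By (2.2), $\operatorname{tr}(\zeta^\dagger S)/\|\zeta\|_2$ concentrates at $\|\zeta\|_2$ under $P_\zeta$, and at zero under the circular ensemble. The distance again tends to one.

3. *$\|\zeta\|_2\to0$.* The difference $\operatorname{tr}g(S')^2-\operatorname{tr}S'^2$ has mean $\operatorname{tr}\zeta^2\to0$ and Lipschitz constant $o(\sqrt N)$. So $\operatorname{tr}S^2$ has the same centered Gaussian limit under $P_\zeta$ as under the circular ensemble. Under (1.8) that Gaussian is shifted by $w$. A half-plane event separates the two by $\operatorname{erf}(\sqrt\beta|w|/4)+o(1)$.

This proves (1.7) and completes the proof of Theorem 1. ∎

## VII. Conclusion

For regular one-cut invariant ensembles in all three symmetry classes, the Hamiltonian approach at a bulk energy gives the Poisson kernel in total variation as long as $N=o(\sqrt M)$, for any coupling of rank $N$. When $\kappa\ne0$, and in particular for the Gaussian ensembles, this range is optimal. The condition $N\ll M$ is thus not sufficient. The first deviation is a shift of $\operatorname{tr}S_0$ and $\operatorname{tr}S_0^2$, and only the shift of $\operatorname{tr}S_0$ can be absorbed in the average scattering matrix.

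At energies where $\kappa=0$, the Poisson kernel remains valid for $N=O(\sqrt M)$, and we have not located the threshold. The proof uses invariance of the ensemble and does not cover general Wigner matrices.

## Appendix: Proofs of Properties 3–6

### Property 3

We may take $m=i$. Choose an affine map $g_1$, with upper triangular $T$, such that $g_1(i)=g(i)$. Then $g_1^{-1}g$ fixes $S=0$. It preserves the circular ensemble and multiplies $\det S$ by a constant phase. Since $[g_1(K)]_N$ is a function of $[K]_N$, it suffices to treat the identity map.

Let $y$ and $k$ be the off-diagonal and diagonal parts of the last column of $[K]_j$. Then

$$
v_j=\frac{\det([K]_j+i)}{\det([K]_{j-1}+i)}=k+i-y^\dagger([K]_{j-1}+i)^{-1}y.
$$

Given $[K]_{j-1}$ and $y$, the imaginary part of $v_j$ is fixed and positive. By Property 2, its real part has density proportional to $|v_j|^{-(\beta j+2-\beta)}$. Thus $\phi_j=\arg v_j$ has density proportional to $\sin^{\beta(j-1)}\phi$ on $(0,\pi)$, independently of $[K]_{j-1}$.

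It follows that $\det S$ is a function of $[K]_N$ times $\prod_{j=N+1}^ne^{-2i\phi_j}$, where the factors are independent of one another and of $[K]_N$. For a fixed integer $l\ne0$,

$$
|\mathbb Ee^{2il\phi_j}|=1-\frac{2l^2}{\beta j}+O(j^{-2}).
$$

So every non-zero conditional Fourier coefficient of $\det S$ tends to zero as $n/N\to\infty$. Conditional probabilities of arcs therefore converge uniformly to their normalized lengths. Bayes' formula gives the assertion.

### Property 4

Put $D_j=Z_j(z)-m$, where $m=m(z)$, and

$$
Y=T_j^\dagger u_j^\dagger D_{j+1}u_jT_j+\Xi,\qquad \Xi=m(T_j^\dagger T_j-1)-A_j\oplus0.
$$

Expansion of (4.3) gives

$$
D_j=hYh+\begin{pmatrix}m^3Y_{11}^2&O(\|Y\|^2)\\O(\|Y\|^2)&mY_{21}Y_{12}\end{pmatrix}+O(\|Y\|^3). \tag{A1}
$$

Since $\|h\|\le1$, induction gives $\|D_j\|\le CL\epsilon$. The same bound holds for any solution that starts within $C\epsilon$ of $m$.

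*Approximation of $[f(H)]_n$.* By (2.3) and the bound on linear statistics in Sec. II, $K_L(z)$ is within $C\epsilon$ of $m(z)$ on $\Gamma$, with probability tending to one. This event is independent of the layers $j<L$. On it, the difference $\delta_j=K_j(z)-Z_j(z)$ satisfies

$$
\|\delta_j\|_2\le\|hu_j^\dagger\delta_{j+1}\|_2+CL\epsilon\|\delta_{j+1}\|_2.
$$

The mean square of the first term over $u_j$ is $\frac12(1+|m|^2)\|\delta_{j+1}\|_2^2$. As $|m|<1$ on $\Gamma$, we get $\mathbb E\|\delta_0\|_2^2\le ne^{-cL}$. Cauchy's formula and Markov's inequality prove the first assertion.

*Traces.* Take $z,z'\in\Gamma\cup\{E\}$, and mark quantities at $z'$ by a prime. Set

$$
\alpha=p/M,\qquad q=mm',\qquad x_j=n^{-1}\operatorname{tr}D_j,\qquad y_j=n^{-1}\operatorname{tr}D_jD_j'.
$$

Let $\tilde D=u_j^\dagger D_{j+1}u_j$. The second and fourth moments of Haar matrices, together with (2.2), give

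$$
\operatorname{tr}(B\tilde D)=x_{j+1}\operatorname{tr}B+O_\prec(\epsilon\|B\|),\qquad
\operatorname{tr}(\tilde D_{kl}\tilde D'_{lk})=\tfrac n4(y_{j+1}+x_{j+1}x_{j+1}')+O_\prec(\epsilon^2).
$$

Here $B$ is independent of $u_j$, and $k,l\in\{1,2\}$ label blocks.

The matrix $R_j^2+B_j^\dagger B_j$ is Wishart with mean $1-(j+1)\alpha$. Gaussian moments and concentration give

$$
p^{-1}\operatorname{tr}\Xi_{11}=-(j+1)\alpha m+O_\prec(\epsilon^3),\qquad \Xi_{22}=0,
$$

$$
p^{-1}\operatorname{tr}\Xi_{11}\Xi'_{11}=(1+q)\alpha+O_\prec(\epsilon^3),\qquad p^{-1}\operatorname{tr}\Xi_{21}\Xi'_{12}=q\alpha+O_\prec(\epsilon^3).
$$

Note that $1/n\le\epsilon^2$. The trace of (A1) first gives $x_j=[\frac12(1+m^2)+O(\epsilon)]x_{j+1}+O_\prec(\epsilon^2)$, so $x_j\prec\epsilon^2$. The mixed terms between $\tilde D$ and $\Xi$ then have normalized trace $O_\prec(\epsilon^3)$. Hence

$$
y_j=\tfrac14(1+q)^2y_{j+1}+\tfrac12\alpha q^2(3+q)+O_\prec(\epsilon^3). \tag{A2}
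$$

Taking $z'=z$ in $y$, we also obtain

$$
\begin{aligned}
x_j={}&\tfrac12(1+m^2)x_{j+1}-\tfrac12(j+1)\alpha m^3\\
&+\tfrac14m(1+m^2)y_{j+1}+\tfrac12\alpha m^3(2+m^2)+O_\prec(\epsilon^3).
\end{aligned} \tag{A3}
$$

Without the errors, these recursions have the solutions

$$
y_j=\frac{2\alpha q^2}{1-q},\qquad x_j=-\frac{j\alpha m^3}{1-m^2}.
$$

Both recursions are uniform contractions, because $|q|\le1$ and $q$ stays away from $1$. After at least $L$ steps, therefore,

$$
x_0\prec\epsilon^3,\qquad y_0=\epsilon^2\frac{q^2}{1-q}+O_\prec(\epsilon^3).
$$

Finally, $q^2/(1-q)=(m-m')/(z-z')-mm'$, with the divided difference read as a derivative when $z=z'$. This is the bilinear covariance of $(x-z)^{-1}$ and $(x-z')^{-1}$ under $\rho_{\rm sc}$.

Decompose $[\tau(x)-\tau(E+i\eta)]^{-1}$ as in (2.5), and express its regular part by Cauchy's formula. Under $\rho_{\rm sc}$ this function has mean $m_V$ and bilinear variance $m_V'-m_V^2$, both evaluated at $\tau(E+i\eta)$. As $\eta\downarrow0$, the decomposition tends to the linear combination in (4.5), and the mean and variance tend to $m_F$ and $\kappa$. This proves (4.6).

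### Property 5

Write $\Pi=\Pi_n$, $m=m(E)$, and $G_t=(H_c-t/M-E-m\Pi)^{-1}$. Since $|m|=1$, the resolvent identity shows that the Cayley transform has velocity

$$
X=\frac{2\operatorname{Im}m}M\,[G_t^\dagger G_t]_n\ge0. \tag{A4}
$$

This proves monotonicity, and $\Theta'(t)=2M^{-1}\operatorname{Im}m\,\|G_t\Pi\|_2^2$. It remains to show that, with probability tending to one,

$$
\|G_0\|\le C(M/n)^2,\qquad\|G_0\Pi\|_2^2\ge cM. \tag{A5}
$$

Indeed, the first bound is $O(M^{4/5})$, so $G_t=(1+o(1))G_0$ for $0\le t\le1$.

Take $\eta=c_0n/M$, with $c_0$ a small constant, and put $\mathcal G=(H_c-E-i\eta)^{-1}$. The local semicircle law [22] gives two facts with probability tending to one. First, $|\operatorname{tr}\mathcal G|\le CM$. Second, the number $k$ of levels in the window $[E-\eta,E+\eta]$ is of order $M\eta$.

The eigenvectors are Haar distributed. We apply (2.3) to $\mathcal G$, and then to $\Pi$ compressed to the window. For small $c_0$ this gives

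$$
\|[\mathcal G]_n\|\le C,\qquad \|\Pi v\|^2\ge\frac n{2M}\|v\|^2\quad\text{for }v\text{ in the spectral subspace of the window}. \tag{A6}
$$

In particular, $\|\Pi\mathcal G\|^2=\eta^{-1}\|\operatorname{Im}[\mathcal G]_n\|\le C/\eta$.

Let $v$ be a unit vector with $r=\|(H_c-E-m\Pi)v\|\le1$. Taking the imaginary part of the quadratic form gives $\|\Pi v\|^2\le Cr$, and hence $\|(H_c-E)v\|^2\le Cr$. Split $v=v_{\rm in}+v_{\rm out}$ according to the window. Then

$$
\|v_{\rm out}\|^2\le Cr/\eta^2,\qquad \|\Pi v_{\rm out}\|^2\le\|\Pi\mathcal G\|^2\|\mathcal G^{-1}v_{\rm out}\|^2\le Cr/\eta.
$$

By (A6), $\|v_{\rm in}\|^2\le C(M/n)r/\eta$. Thus $1\le Cr(M/n)^2$, which is the first bound in (A5).

For the second bound, let $\hat G=(H_c-E-i\eta-m\Pi)^{-1}$. We have

$$
\hat G=(1+i\eta\hat G)G_0,\qquad\|\eta\hat G\|\le1,\qquad \mathcal G\Pi=\hat G\Pi(1-m\Pi\mathcal G\Pi).
$$

Together with (A6), these relations give

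$$
C\|G_0\Pi\|_2^2\ge\|\mathcal G\Pi\|_2^2\ge\frac{kn}{4M\eta^2}\ge cM.
$$

### Property 6

For $z\in\Gamma$, extend $(x-z)^{-1}$ from $I$ to a function $k_z$ on $\mathbb R$ with uniformly bounded derivatives. By Cauchy's formula, when the spectrum lies in $I$, the exponent $\mathcal Q$ is a fixed continuous polynomial of degree two in the function $z\mapsto\nu(k_z)$, regarded as an element of $L^2(\Gamma)$.

By Sec. II, the norm of this function is bounded in probability under both the Gaussian and the reweighted ensemble. The same is then true of $\mathcal Q$. Consequently the normalization constant $\mathcal Z$ of $e^{\mathcal Q}$ stays between two positive constants. For a sufficiently wide smooth cutoff $\chi$ of compact support, the function $\chi(\mathcal Q)e^{\mathcal Q}/\mathcal Z$ approximates $\varpi$ within $\delta$ in $L^1$ for large $M$. It is bounded and Lipschitz in $\mathcal Q$, uniformly in $M$.

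Now $H^{(j+1)}$ has the same spectrum as the minor $H'$ of $H^{(j)}$. The gradient of $\operatorname{tr}k_z(H^{(j)})-\operatorname{tr}k_z(H')$ has squared Hilbert–Schmidt norm at most

$$
C\|H^{(j)}-0\oplus H'\|_2^2+Cp,
$$

whose expectation is $O(p)$. By the Gaussian Poincaré inequality, the difference of the two traces has variance $O(\epsilon^2)$.

Sum over the layers. Up to a deterministic function of $z$, the statistic $\nu(k_z)$ equals $\operatorname{tr}k_z(H_c)$, with an error $O(L\epsilon)$ in root mean square. Substitute this approximation in the polynomial and take the real part. We obtain a function $\mathcal Q_c$ of the core such that $\mathcal Q-\mathcal Q_c\to0$ in probability.

Set $\omega=\chi(\mathcal Q_c)e^{\mathcal Q_c}/\mathcal Z$. The required approximation of $\varpi$ follows. Shifting $H_c$ by $t/M$ changes each $\operatorname{tr}k_z(H_c)$ by at most $Ct$, which proves (4.7).
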